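\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Multipartite distillation capacities of pure-loss bosonic
broadcast networks to within a constant factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Passive splitters in optical networks are modeled by pure-loss bosonic
broadcast channels. We consider an arbitrary network of such channels,
with no interference between them, and ask how fast a group of nodes can
distill GHZ states or conference key when all nodes cooperate through
unlimited public communication. We show that, without an energy
constraint, both capacities lie between one quarter of the minimum cut
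and the minimum cut, for every topology and any number of receivers. If
every sender with several receivers belongs to the group, the fraction
improves to one half, which is then the best universal constant. In our
protocol each sender first learns how many photons went to the
environment, and the rate can exceed that of combining sender--receiver
entanglement by an unbounded factor. For a single channel we obtain the
exact unconstrained capacities when one receiver in the group is
sufficiently weaker than the others, and the capacities to within a
factor of seven under any mean photon-number constraint. We also find the
unconstrained rate region of a single channel for all groups at once, to
within a universal factor, for total rates of up to one bit per use.
\end{abstract}

\section{Introduction}

Conference key agreement and the distillation of
Greenberger--Horne--Zeilinger (GHZ) states are the basic multiparty tasks
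of quantum communication \cite{MGKB20}. In both, the parties may
supplement their quantum channels with unlimited local operations and
classical communication (LOCC). In optical systems the rates are limited
mainly by loss.

For two parties this limit is well understood. Following the rate-loss
bound of \cite{TGW14}, the unconstrained capacity of a pure-loss channel
of transmittance $\eta$ was shown to be $-\log_2(1-\eta)$
\cite{PLOB17,WTB17}, and the energy-constrained capacity was found
recently \cite{P26,FMLG26}. In a network of point-to-point pure-loss
links, the capacity between two nodes equals the minimum cut \cite{P19},
and a group can obtain a constant fraction of the minimum cut by routing
bipartite entanglement \cite{BAKE20}. For networks of Bell pairs, the
optimal rate of GHZ states shared by all nodes is now known as well
\cite{Sun26,IRT26} (see also \cite{SE26}).

Much less is known when a channel has several receivers. Takeoka,
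Seshadreesan, and Wilde \cite{TSW16,TSW17} determined the unconstrained
region of rates between the sender and the individual receivers of a
pure-loss quantum broadcast channel (QBC). They left open the rates among
receivers and the rates of GHZ states and common key. Outer bounds for
these tasks were given in \cite{STW16,BA17,DBWH21}, and inner bounds for
general mixed states in \cite{SW23}. To our knowledge, no inner bound has
been shown to stay within a constant factor of an outer bound as the
number of receivers grows, even for one pure-loss QBC. For example, let a
balanced splitter feed $m$ receivers and an eavesdropper. The cut bound on
a common key is one bit per use, while combining the sender--receiver keys
of \cite{TSW16} gives only $\frac1m\log_2(m+1)$.

In this paper, we show that the minimum cut determines the unconstrained
GHZ and conference key capacities of every network of pure-loss QBCs to
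within a factor of four. In the example above our rate exceeds $1/2$ for
all $m$. The receivers disclose just enough about their photon numbers for
the sender to infer the photon number of the environment. Once she
announces it, the state of the network is pure. We then apply
communication for omniscience \cite{CN04}, in the coherent form of
\cite{VC19}. Purification by photon counting was used on point-to-point
links in \cite{WGHR22}. What is new for a QBC is that a single such
procedure preserves at least half of the capacity of \emph{every} cut at
the same time. Our comparison of the resulting rate with the minimum cut
uses standard uncrossing and ball-growing arguments, and it parallels
results on multicast in undirected graphs \cite{LLL09} and hypergraphs
\cite{KL08}. The converse parts are reductions to known theorems.

Section~\ref{sec:model} describes the protocol and the network model.
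Section~\ref{sec:main} states and proves the unconstrained bounds, and
Section~\ref{sec:energy} treats a single channel with finite energy. We
conclude in Section~\ref{sec:concl}. The appendix deals with many groups
sharing one channel.

\section{LOCC-assisted distillation protocol and the network model}
\label{sec:model}

A network consists of a finite set $V$ of nodes and finitely many
pure-loss QBCs, indexed by $\ell$, which act on separate modes. We omit
$\ell$ when one channel is under discussion. A channel has a sender
$a\in V$ and transmittances $\eta_v\ge0$ for $v\in V$, with $\eta_a=0$.
Its receivers are the nodes with $\eta_v>0$. The environment obtains the
fraction $\eta_E=1-\sum_v\eta_v$, which we assume to be positive. Up to
local phase shifts, the channel acts on a photon-number state as
\begin{equation}
\label{eq:fock}
|x\rangle\mapsto\sum_{y,z}\sqrt{P(y,z|x)}\,
\Big(\bigotimes_v|y_v\rangle\Big)\otimes|z\rangle_E ,
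\end{equation}
where $P(y,z|x)$ is the multinomial distribution with $x$ trials and
probabilities $(\eta_v)_v$ and $\eta_E$.

For $T\subseteq V$ we write $\overline T=V\setminus T$ and
$\eta_T=\sum_{v\in T}\eta_v$. For a vector $\rho$ we write
$\rho(T)=\sum_{v\in T}\rho(v)$. Define
\begin{align}
f(T)&=\log_2(1+\eta_T/\eta_E),\\
\mathcal R&=\{\rho\ge0:\ \rho(T)\le f(T)\text{ for all }T\}.
\end{align}
The function $f$ is nondecreasing and submodular, and $\mathcal R$ is the
sender--receiver capacity region of \cite{TSW16}. We also use
$g(x)=(x+1)\log_2(x+1)-x\log_2x$.

Fix a group $\M\subseteq V$ of $t\ge2$ nodes, called terminals. In an
$(n,R,\varepsilon)$ protocol the nodes start from a product state and use
each channel $n$ times, with arbitrary LOCC among all nodes before, between,
and after the transmissions. The final state must be within trace distance
$\varepsilon$ of a target of dimension $L\ge2^{nR}$. For GHZ distillation
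the target is $L^{-1/2}\sum_{j=1}^L|j\rangle^{\otimes t}$ on the
terminals. For conference key agreement it is a uniform key known to every
terminal and independent of an eavesdropper, who holds all environments
and all messages. Nodes outside $\M$ are trusted helpers.

A rate $R$ is achievable if such protocols exist for every
$\varepsilon>0$ and all large $n$. The suprema of the achievable rates are
denoted by $E_\M$ for GHZ states and $K_\M$ for key. Measuring a GHZ state
shows that $E_\M\le K_\M$. Finally, the value of a cut $S\subseteq V$ is
\begin{equation}
c(S)=\sum_{\ell:\,a_\ell\in S}f_\ell(\overline S)
+\sum_{\ell:\,a_\ell\notin S}f_\ell(S),
\end{equation}
and the minimum cut $C$ is the least value of $c(S)$ over all $S$ that
contain some terminal and omit another.

\section{Unconstrained capacities}
\label{sec:main}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
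For every network of pure-loss QBCs and every group of $t\ge2$ terminals,
the unconstrained capacities satisfy
\begin{equation}
\label{eq:main}
\frac{t}{4(t-1)}\,C\le E_\M\le K_\M\le C .
\end{equation}
The lower bound improves in two cases.

(a) If every channel with more than one receiver has its sender in $\M$,
then $E_\M\ge\frac{t}{2(t-1)}C$. For each $t$, no larger constant holds
for all such networks, even for $K_\M$.

(b) If $t=2$, then $E_\M\ge\frac34C$.
\end{theorem}

For one channel the protocol has a simple explicit rate.

\begin{theorem}
\label{thm:single}
Consider a single pure-loss QBC without an energy constraint. Let
$\mathcal B$ be the set of receivers in $\M$. Whether or not the sender is
in $\M$, we have $C=\min_{v\in\mathcal B}f(v)$ and
\begin{equation}
\label{eq:single}
E_\M\ge\min_{\emptyset\ne T\subseteq\mathcal B}
\frac{f(T)+\sum_{v\in T}f(v)}{2|T|}>\frac C2 .
\end{equation}
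In particular, $E_\M=K_\M=C$ if $f(v)\ge2C$ for all but one
$v\in\mathcal B$.
\end{theorem}

Combining sender--receiver entanglement gives the rate $\min_Tf(T)/|T|$.
In \eqref{eq:single}, half of $f(T)$ has been replaced by a sum of
single-receiver terms, for which the receivers do not compete.

\subsection{Achievability part}

Each sender prepares copies of $\sum_x\sqrt{P(x)}|x\rangle|x\rangle$ and
transmits the second mode. Let $X$, $Y=(Y_v)_v$, and $Z$ be the photon
numbers of the input, the outputs, and the environment, and let
$Y_T=(Y_v)_{v\in T}$. Note that $Z=X-\sum_vY_v$.

Let $\mathcal W$ be the polytope of nonnegative weights $w_U$, indexed by
the sets $U\ne V$ that contain a terminal, such that
\begin{equation}
\label{eq:W}
\sum_{U\not\ni v}w_U=1\qquad\text{for all }v\in V .
\end{equation}

\begin{lemma}
\label{lem:code}
For each channel, fix an input distribution with finite mean and a vector
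$r$, supported on the receivers, with
\begin{equation}
\label{eq:SW}
r(T)\ge H(Y_T|XY_{\overline T})\qquad\text{for all }T .
\end{equation}
Suppose that $h(T)=H(Y_T|Z)-r(T)$ is nondecreasing in $T$. Then GHZ states
can be distilled at any rate below
\begin{equation}
\label{eq:Rstar}
R^*=\min_{w\in\mathcal W}\sum_\ell\sum_{U\not\ni a_\ell}w_Uh_\ell(U),
\end{equation}
with a mean input photon number of at most $\mathbb EX_\ell$ in channel
$\ell$.
\end{lemma}

\begin{pf}
Put
\begin{equation}
b(B)=\sum_{\ell:\,a_\ell\in B}[h_\ell(V)-h_\ell(\overline B)]\ge0 .
\end{equation}
Choose a vector $r'$ that minimizes $r'(V)$ subject to $r'(B)\ge b(B)$ for
all nonempty $B\not\supseteq\M$. The singleton constraints give $r'\ge0$.
By linear programming duality,
$r'(V)=\max_{w\in\mathcal W}\sum_Uw_Ub(\overline U)$. Hence, by
\eqref{eq:W},
\begin{equation}
\label{eq:count}
R^*=\sum_\ell[H(Y_\ell|Z_\ell)-r_\ell(V)]-r'(V).
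\end{equation}

Fix $\delta>0$ and condition each input on $X\le x_{\max}$. This does not
raise its mean. Entropy is continuous on distributions of bounded mean, so
we can choose $x_{\max}$ so that each sum of entropies below changes by
less than $\delta/2$. All alphabets are now finite. Let $y$ and $z$ denote
the output and environment strings of all channels over $n$ uses. We first
describe two rounds of communication as if these strings were classical.

In the first round, every receiver $v$ of every channel announces a random
bin index of its string, at rate $r(v)+\delta$. By \eqref{eq:SW} and the
Slepian--Wolf theorem \cite{CT06}, each sender recovers all output strings
of her channel with vanishing error probability. She subtracts them from
her input and announces the environment string.

In the second round, every node $v$ announces an independent random bin
index, at rate $r'(v)+\delta$, of all the output strings that it has
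received or recovered. A terminal $u$ then looks for the unique $y$ that is
jointly typical with $z$ and agrees with its own strings and all indices.

Suppose that a wrong candidate differs from the truth exactly at the
receivers $T_\ell$ of channel $\ell$. Let $B$ consist of these receivers
and the senders with $T_\ell\ne\emptyset$. Every node of $B$ holds a string
on which the candidate is wrong. Thus $u\notin B$, and the candidate
matches all indices with probability at most
$2^{-n[\sum_\ell r_\ell(T_\ell)+r'(B)+\delta]}$. Each channel contributes
$H(Y_T|Y_{\overline T}Z)$, with $T=T_\ell$, to the exponent of the number
of such candidates. Since $T\subseteq B$,
\begin{equation*}
H(Y_T|Y_{\overline T}Z)-r(T)=h(V)-h(\overline T)\le h(V)-h(\overline B).
\end{equation*}
Summed over the channels with $T_\ell\neq\emptyset$, the right-hand side is
at most $b(B)\le r'(B)$. By the union bound, we can fix binnings for which
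every terminal recovers $y$ with probability tending to one.

Let $F=F(y)$ be the list of all indices in an error-free run, and let
$|\mathcal F|$ be the number of possible lists. With probability at least
$1-2^{-n\delta}$ we have $P(F|z)\ge2^{-n\delta}/|\mathcal F|$. By
typicality and \eqref{eq:count}, it follows that
$P(y|z,F)=P(y|z)/P(F|z)\le1/(2L)$ with probability tending to one, for an
integer $L=2^{n(R^*-O(\delta))}$. Let $\mathcal G$ be the set of pairs
$(y,z)$ for which this holds and all decoders succeed. Remove from it every
value of $(z,F)$ for which $P(\mathcal G|z,F)<1/2$. Then still
$P(\mathcal G)\to1$, and $q(y)=P(y|z,F,\mathcal G)\le1/L$.

Now run the protocol on the quantum state. All functions are computed
reversibly into fresh registers, and only the announced values are
measured. Restricting the initial superposition to $\mathcal G$ changes it
by a vanishing amount, so we may assume this restriction. After the
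announcements the environments are in the fixed state $|z\rangle$, the
amplitudes are $\sqrt{q(y)}$, and every register holds a function of $y$.

Each terminal keeps its copy of $y$. All other registers are measured in
the Fourier basis. This only produces a known phase depending on $y$, which
one terminal removes. The state is then
$\sum_y\sqrt{q(y)}|y\rangle^{\otimes t}$. Since $q\le1/L$, the distribution
$q$ is a mixture, with some weights $\pi_j$, of uniform distributions on
$L$-element sets $J_j$. One terminal measures with the operators
$\sum_{y\in J_j}\sqrt{\pi_j/(Lq(y))}\,|y\rangle\langle y|$ and announces
$j$. The result is a GHZ state of dimension $L$. Letting $\delta\to0$
proves the lemma.
\end{pf}

We next choose the input. Let $\Lambda\ge0$ be a random variable of mean
one. Given $\Lambda$, let $W_x$ be Poisson with mean $x\Lambda$, and put
\begin{equation}
s(x)=H(W_x|\Lambda),\qquad\chi(x)=I(W_x;\Lambda).
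\end{equation}
The function $\chi$ is nondecreasing, by data processing under thinning.
Take $X=W_N$. Given $\Lambda$, the variables $Y_v$ and $Z$ are then
independent and Poisson. Put $x_T=(\eta_T+\eta_E)N$ and
$\sigma(v)=s(\eta_vN)$, and define
\begin{equation}
\alpha(T)=s(x_T)-s(x_\emptyset),\quad
\beta(T)=\chi(x_T)-\chi(x_\emptyset).
\end{equation}
Given the sum $W=Z+\sum_{v\in T}Y_v$, the pair $(Y_T,Z)$ is multinomial and
independent of $(\Lambda,Y_{\overline T})$. Therefore
\begin{align}
H(Y_T|XY_{\overline T})&=H(Y_TZ|\Lambda)-H(W|\Lambda)\nonumber\\
&=\sigma(T)-\alpha(T),\\
H(Y_T|Z)&=H(Y_T|\Lambda)+I(W;\Lambda)-I(Z;\Lambda)\nonumber\\
&=\sigma(T)+\beta(T).
\end{align}
Hence, for any vector $\xi\ge0$ with $\xi(T)\le\alpha(T)$ for all $T$,
Lemma~\ref{lem:code} applies with $r=\sigma-\xi$ and
\begin{equation}
\label{eq:h}
h(T)=\beta(T)+\xi(T).
\end{equation}

Let $\Lambda$ be exponential, so that the input is a two-mode squeezed
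vacuum (TMSV) and $s+\chi=g$. The entropy of a Poisson variable of mean
$\mu$ differs from $\frac12\log_2(2\pi e(1+\mu))$ by a bounded amount that
vanishes as $\mu\to\infty$. Dominated convergence gives
$s(x)=\frac12\log_2x+\mathrm{const}+o(1)$ for large $x$, while
$g(x)=\log_2(ex)+o(1)$. Thus both $\alpha$ and $\beta$ tend to $f/2$ as
$N\to\infty$. For $\rho\in\mathcal R$ and large $N$ we may take
$\xi=(1-\delta)\rho/2$. Consequently, for all $\rho_\ell\in\mathcal R_\ell$,
\begin{equation}
\label{eq:inner}
E_\M\ge\min_{w\in\mathcal W}\frac12\sum_\ell\sum_{U\not\ni a_\ell}
w_U[f_\ell(U)+\rho_\ell(U)].
\end{equation}

This already gives \eqref{eq:single}. Let $R$ be the minimum there. Put
$\rho(v)=\max\{2R-f(v),0\}$ on $\mathcal B$ and $\rho(v)=0$ elsewhere. If
$T'$ is the part of $T$ on which $\rho>0$, then
$\rho(T)=2R|T'|-\sum_{v\in T'}f(v)\le f(T')\le f(T)$, so
$\rho\in\mathcal R$. Every set $U\not\ni a$ in \eqref{eq:inner} meets
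$\mathcal B$, so $f(U)+\rho(U)\ge2R$. These sets have total weight one, and
hence $E_\M\ge R$. The formula for $C$ follows from the monotonicity of
$f$. Under the last hypothesis of Theorem~\ref{thm:single}, each numerator
in \eqref{eq:single} is at least $2|T|C$.

We now compare \eqref{eq:inner} with the minimum cut of a general network.
By \eqref{eq:W}, every node lies in sets of the same total weight
$D=\sum_Uw_U-1$. It follows that
\begin{equation}
d(u,v)=\sum_{U\ni u,\ U\not\ni v}w_U
\end{equation}
is symmetric. It also obeys the triangle inequality. The expression in
\eqref{eq:inner} is affine in each of $w$ and $(\rho_\ell)_\ell$, so the
minimax theorem gives
\begin{equation}
\label{eq:PQ}
E_\M\ge\min_{w\in\mathcal W}\frac12\sum_\ell(P_\ell+Q_\ell),
\end{equation}
where, for each channel,
\begin{equation}
P=\sum_{U\not\ni a}w_Uf(U),\quad
Q=\max_{\rho\in\mathcal R}\sum_v\rho(v)d(a,v).
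\end{equation}
For any nested family of sets $T_j$, there is a point $\rho\in\mathcal R$
with $\rho(T_j)=f(T_j)$ for all $j$ \cite{Ed70}. So, for nested sets with
weights $\mu_j\ge0$,
\begin{equation}
\label{eq:chain}
\sum_{j:\,v\in T_j}\mu_j\le d(a,v)\ \ \forall v
\quad\Longrightarrow\quad\sum_j\mu_jf(T_j)\le Q .
\end{equation}

\begin{lemma}
\label{lem:uncross}
The minimum in \eqref{eq:PQ} is attained at some $w$ whose support has the
following properties. The sets that contain any given terminal are nested,
and no set contains all terminals. Moreover, $\sum_Uw_U\ge t/(t-1)$.
\end{lemma}

\begin{pf}
Among the minimizers, choose one that maximizes $\sum_Uw_U|\overline U|^2$.
Suppose that two incomparable sets $U,U'$ in its support share a terminal.
Move a small equal weight from them to $U\cap U'$ and $U\cup U'$,
discarding the union if it is $V$. This preserves \eqref{eq:W} and strictly
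increases $\sum_Uw_U|\overline U|^2$.

Fix a channel and $\rho\in\mathcal R$, and let $h=f+\rho$. Put
$\tilde h(U)=h(U)-h(V)$ if $a\notin U$, and $\tilde h(U)=0$ otherwise.
Since $h$ is nondecreasing and submodular, $\tilde h$ is submodular. Also
$\tilde h(V)=0$, and
\begin{equation*}
\sum_{U\not\ni a}w_Uh(U)=h(V)+\sum_Uw_U\tilde h(U).
\end{equation*}
The move does not increase this quantity for any $\rho$, so it does not
increase the maximum over $\rho$, which is $P+Q$. This contradicts the
choice of $w$ and proves the first property.

If a set of the support contained $\M$, it would be comparable with all the
others. Its largest superset in the support would then contain them all,
and a node outside that superset would give $D=0$. This is impossible,
since a terminal gives $D>0$. Finally, summing \eqref{eq:W} over the
terminals yields $t=\sum_Uw_U|\M\setminus U|\le(t-1)\sum_Uw_U$.
\end{pf}

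Fix such a $w$. Every set $U$ in its support has $c(U)\ge C$.

In case (a), consider the sets $\overline U$ with $a\in U$, restricted to
the receivers of the channel. They are nested, either because $a$ is a
terminal or because there is only one receiver. Then \eqref{eq:chain} gives
$\sum_{U\ni a}w_Uf(\overline U)\le Q$, and so
\begin{equation}
E_\M\ge\frac12\sum_Uw_Uc(U)\ge\frac{t}{2(t-1)}\,C .
\end{equation}

For the general case, take a terminal $u$, list the sets containing it in
increasing order, and lay their weights end to end on $[0,D)$. The set at
position $\theta$ is the ball
\begin{equation}
B(u,\theta)=\{v:d(u,v)\le\theta\}.
\end{equation}
The interval occupied by $U$ is determined by the weights of $U$ and its
supersets, so it is the same for all terminals in $U$. Let
$\mathcal U_\theta$ be the family of distinct balls of radius $\theta$
around terminals. Then $\mathcal U_\theta$ partitions the terminals, and
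each $U$ belongs to $\mathcal U_\theta$ on an interval of length $w_U$.

For $U\in\mathcal U_\theta$ define its core
\begin{equation}
U^\theta=\bigcup_{u\in U\cap\M}B(u,\theta/2)\subseteq U .
\end{equation}
It contains the same terminals as $U$. Therefore
\begin{equation}
\label{eq:cores}
\frac{t}{t-1}\,C\le\int_0^D\sum_{U\in\mathcal U_\theta}c(U^\theta)\,d\theta .
\end{equation}
We bound the contribution of one channel to the right-hand side.

If $a\notin U^\theta$, then $U^\theta$ is a union of members of
$\mathcal U_{\theta/2}$ that omit $a$. Each member of
$\mathcal U_{\theta/2}$ is used in exactly one core at radius $\theta$.
Since $f$ is subadditive, these cores contribute at most
\begin{equation*}
\int_0^D\sum_{U'\in\mathcal U_{\theta/2},\ U'\not\ni a}f(U')\,d\theta\le2P .
\end{equation*}

For the remaining cores, let $u_0$ be a terminal nearest to $a$. If
$a\in U^\theta$, then $d(u,a)\le\theta/2$ for some terminal $u\in U$. Hence
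$\theta\ge2d(u_0,a)$ and $d(u,u_0)\le\theta$, so $U=B(u_0,\theta)$. There
is thus at most one such core for each $\theta$, and these cores are
nested. They contain a node $v$ once $\theta\ge2d(u_0,a)+2d(a,v)$, so they
omit $v$ on a range of length at most $2d(a,v)$. By \eqref{eq:chain},
applied to their complements, they contribute at most $2Q$. Combining
\eqref{eq:PQ} and \eqref{eq:cores} gives $\frac{t}{t-1}C\le4E_\M$.

In case (b), each set contains exactly one of the terminals $u_1,u_2$. Then
$D=1$, and \eqref{eq:W} reads $d(u_1,v)+d(u_2,v)=1$. For all but finitely
many $\theta$, the complement of $B(u_1,\theta)$ is therefore
$B(u_2,1-\theta)$. So $w_U=w_{\overline U}$, and
$P=\sum_{U\ni a}w_Uf(\overline U)$. This sum runs over two nested families,
which gives $P\le2Q$. Also $2\sum_\ell P_\ell=\sum_Uw_Uc(U)\ge2C$. Now
\eqref{eq:PQ} yields $E_\M\ge\frac34\sum_\ell P_\ell\ge\frac34C$.

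\begin{remark}
If only a key is wanted, all photon numbers can be measured at the start
and the Fourier measurements omitted. The eavesdropper then holds just $z$
and the messages, given which $y$ is nearly uniform on $J_j$. The same
rates are thus reached with photon-number states, photon counters, and
classical processing.
\end{remark}

\subsection{Converse part}

We use the following known bound \cite{PLOB17,P19}. If two parties are
joined by pure-loss channels of transmittances $\tau_\ell$, in either
direction, then their LOCC-assisted key capacity, per use of all the
channels, is $-\sum_\ell\log_2(1-\tau_\ell)$.

Take a cut that separates two terminals, and merge each side into one
party. For a given channel, let $T$ be the side that omits the sender. As
in \cite{TSW16}, we reorder the beam splitters. The sender's party first
splits off the outputs on its own side. It sends the rest through a
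pure-loss channel of transmittance $\tau=\eta_T/(\eta_T+\eta_E)$, and the
other party divides what arrives. This reproduces the QBC, including its
environment, and $-\log_2(1-\tau)=f(T)$. A conference key is a key between
the two parties, so $K_\M\le C$.

It remains to show that the constant in (a) is optimal. For $t=2$ it equals
one. For $t\ge3$, take a ring of $t$ terminals joined by point-to-point
channels of transmittance $\eta$. Put $p=\eta/(1-\eta)$, so that
$C=2\log_2(1+p)$. Teleportation with gain $\sqrt\eta$ through a TMSV of
mean photon number $p$ simulates one channel use exactly \cite{LMGA17}.
Indeed, its output is
$\sqrt\eta\,\hat a_{\rm in}+(\hat b-\sqrt\eta\,\hat a^\dagger)$, and the
operator in parentheses annihilates the TMSV on the modes $\hat a,\hat b$.
These states can be prepared from $g(p)$ Bell pairs each by entanglement
dilution. A ring of $t$ Bell pairs has conference key capacity $t/(t-1)$
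under general LOCC \cite[Theorem~1 and Example~1]{Sun26}. Hence
\begin{equation}
\frac{K_\M}{C}\le\frac{t}{2(t-1)}\cdot\frac{g(p)}{\log_2(1+p)} .
\end{equation}
The last factor tends to one as $\eta\to1$. This completes the proofs of
Theorems~\ref{thm:main} and~\ref{thm:single}.

\section{Constrained capacities of a single channel}
\label{sec:energy}

Let $E_\M(N)$ and $K_\M(N)$ be the capacities when the input photon number,
averaged over the channel uses and all measurement outcomes, is at most
$N>0$.

\begin{theorem}
\label{thm:energy}
For a single pure-loss QBC, let $\eta_{\min}$ be the least transmittance of
a receiver in $\M$, and let $C_N=g((\eta_{\min}+\eta_E)N)-g(\eta_EN)$. Then
\begin{equation}
C_N/7\le E_\M(N)\le K_\M(N)\le C_N .
\end{equation}
\end{theorem}

\subsection{Achievability part}

Put $x_0=\eta_EN$ and $x_1=(\eta_{\min}+\eta_E)N$. Lemma~\ref{lem:code},
with $\xi=0$ in \eqref{eq:h}, gives $E_\M(N)\ge\chi(x_1)-\chi(x_0)$ for any
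$\Lambda$. We let $\Lambda$ be gamma distributed with mean one and shape
$k=\min\{x_1,1/2\}$. In this subsection $\chi$ and $g$ are in nats.

We use the identity
$\chi'(x)=\mathbb E[\Lambda\ln\Lambda-\hat\Lambda\ln\hat\Lambda]$, where
$\hat\Lambda=\mathbb E[\Lambda|W_x]$ \cite{GSV08}. Given $W_x$, the
variable $\Lambda$ is gamma distributed with shape $k'=k+W_x$ and rate
$k+x$. With $\psi$ the digamma function and $\gamma=\ln(1+1/(2k))\ge\ln2$,
we obtain
\begin{equation}
\chi'(x)=\frac{\mathbb E[k'(\psi(k'+1)-\ln k')]}{k+x}\ge\frac{k\gamma}{k+x}.
\end{equation}
Here we used $\psi(k'+1)\ge\ln(k'+1/2)$ and the fact that
$k'\ln(1+1/(2k'))$ increases with $k'$.

We compare this with $g'(x)=\ln(1+1/x)$ on $[x_0,x_1]$. For $x\le k$ we
have $\chi'(x)\ge\gamma/2$. If $x_0<k$, the average of the decreasing
function $g'$ over $[x_0,k]$ is at most
\begin{equation*}
g(k)/k\le\ln(1+1/k)+1\le2\gamma+1\le7\gamma/2 .
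\end{equation*}
Values $x>k$ occur only if $k=1/2$, and then
$\chi'(x)\ge(\ln2)/(4x)\ge g'(x)/7$. Integrating gives
$\chi(x_1)-\chi(x_0)\ge[g(x_1)-g(x_0)]/7$.

\subsection{Converse part}

Separate the weakest receiver in $\M$ from all other nodes. The reduction
of Section~\ref{sec:main} produces a pure-loss channel of transmittance
$\tau=1-x_0/x_1$ with mean input photon number at most $x_1$. Its
LOCC-assisted key capacity is $g(x_1)-g((1-\tau)x_1)=C_N$
\cite[Theorem~1]{P26}.

\section{Conclusion}
\label{sec:concl}

We have shown that the minimum cut gives the unconstrained GHZ and
conference key capacities of any network of non-interfering pure-loss QBCs
to within a factor of four. For a single channel the factor is two without
an energy constraint and seven with one. None of these constants depends on
the number of receivers.

Several questions remain. First, we have not determined the exact capacity
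in general, even for one channel with two identical receivers. The ring
example shows that the minimum cut can exceed the capacity of a network,
but it does not decide whether this happens for a single QBC. Second, we do
not know the best constant when a sender with several receivers is only a
helper. Finally, it would be useful to extend Theorem~\ref{thm:energy} to
networks, and to remove the limit on the total rate in the appendix.

\begin{thebibliography}{99}

\bibitem{MGKB20}
G.~Murta, F.~Grasselli, H.~Kampermann, and D.~Bru\ss, ``Quantum conference
key agreement: A review,'' \emph{Adv. Quantum Technol.}, vol.~3, 2000025,
2020.

\bibitem{TGW14}
M.~Takeoka, S.~Guha, and M.~M. Wilde, ``Fundamental rate-loss tradeoff for
optical quantum key distribution,'' \emph{Nat. Commun.}, vol.~5, 5235, 2014.

\bibitem{PLOB17}
S.~Pirandola, R.~Laurenza, C.~Ottaviani, and L.~Banchi, ``Fundamental limits
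of repeaterless quantum communications,'' \emph{Nat. Commun.}, vol.~8,
15043, 2017.

\bibitem{WTB17}
M.~M. Wilde, M.~Tomamichel, and M.~Berta, ``Converse bounds for private
communication over quantum channels,'' \emph{IEEE Trans. Inf. Theory},
vol.~63, pp. 1792--1817, 2017.

\bibitem{P26}
S.~Pirandola, ``Energy-constrained two-way capacities of pure-loss and
quantum-limited amplifier channels,'' 2026, arXiv:2610.06832.

\bibitem{FMLG26}
A.~Falco, F.~A. Mele, L.~Lami, and V.~Giovannetti, ``Energy-constrained
two-way capacities of the pure-loss channel,'' 2026, arXiv:2610.12365.

\bibitem{P19}
S.~Pirandola, ``End-to-end capacities of a quantum communication network,''
\emph{Commun. Phys.}, vol.~2, 51, 2019.

\bibitem{BAKE20}
S.~B\"auml, K.~Azuma, G.~Kato, and D.~Elkouss, ``Linear programs for
entanglement and key distribution in the quantum internet,''
\emph{Commun. Phys.}, vol.~3, 55, 2020.

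\bibitem{Sun26}
H.~Sun, ``The capacity of conference key agreement over GHZ networks,''
2026, arXiv:2611.32886.

\bibitem{IRT26}
M.~Ishihara, W.~Roga, and M.~Takeoka, ``Fundamental limits of multipartite
entanglement and common key distribution in quantum networks,'' 2026,
arXiv:2611.38674.

\bibitem{SE26}
S.~Shekhar and D.~Elkouss, ``An entanglement monotone for GHZ
distillation,'' 2026, arXiv:2611.37558.

\bibitem{TSW16}
M.~Takeoka, K.~P. Seshadreesan, and M.~M. Wilde, ``Unconstrained
distillation capacities of a pure-loss bosonic broadcast channel,'' 2016,
arXiv:1601.05563.

\bibitem{TSW17}
------, ``Unconstrained capacities of quantum key distribution and
entanglement distillation for pure-loss bosonic broadcast channels,''
\emph{Phys. Rev. Lett.}, vol.~119, 150501, 2017.

\bibitem{STW16}
K.~P. Seshadreesan, M.~Takeoka, and M.~M. Wilde, ``Bounds on entanglement
distillation and secret key agreement for quantum broadcast channels,''
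\emph{IEEE Trans. Inf. Theory}, vol.~62, pp. 2849--2866, 2016.

\bibitem{BA17}
S.~B\"auml and K.~Azuma, ``Fundamental limitation on quantum broadcast
networks,'' \emph{Quantum Sci. Technol.}, vol.~2, 024004, 2017.

\bibitem{DBWH21}
S.~Das, S.~B\"auml, M.~Winczewski, and K.~Horodecki, ``Universal limitations
on quantum key distribution over a network,'' \emph{Phys. Rev. X}, vol.~11,
041016, 2021.

\bibitem{SW23}
F.~Salek and A.~Winter, ``New protocols for conference key and multipartite
entanglement distillation,'' 2023, arXiv:2308.01134.

\bibitem{CN04}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, pp. 3047--3061, 2004.

\bibitem{VC19}
P.~Vrana and M.~Christandl, ``Distillation of Greenberger--Horne--Zeilinger
states by combinatorial methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~65,
pp. 5945--5958, 2019.

\bibitem{WGHR22}
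M.~S. Winnel, J.~J. Guanzon, N.~Hosseinidehaj, and T.~C. Ralph, ``Achieving
the ultimate end-to-end rates of lossy quantum communication networks,''
\emph{npj Quantum Inf.}, vol.~8, 129, 2022.

\bibitem{LLL09}
Z.~Li, B.~Li, and L.~C. Lau, ``A constant bound on throughput improvement of
multicast network coding in undirected networks,'' \emph{IEEE Trans. Inf.
Theory}, vol.~55, pp. 1016--1026, 2009.

\bibitem{KL08}
T.~Kir\'aly and L.~C. Lau, ``Approximate min-max theorems for Steiner
rooted-orientations of graphs and hypergraphs,'' \emph{J. Combin. Theory
Ser. B}, vol.~98, pp. 1233--1252, 2008.

\bibitem{CT06}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory},
2nd~ed. Wiley, 2006.

\bibitem{Ed70}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in
\emph{Combinatorial Structures and Their Applications}. Gordon and Breach,
1970, pp. 69--87.

\bibitem{LMGA17}
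P.~Liuzzo-Scorpo, A.~Mari, V.~Giovannetti, and G.~Adesso, ``Optimal
continuous variable quantum teleportation with limited resources,''
\emph{Phys. Rev. Lett.}, vol.~119, 120503, 2017.

\bibitem{GSV08}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and conditional mean
estimation in Poisson channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~54,
pp. 1837--1849, 2008.

\bibitem{GJW11}
T.~Gou, S.~A. Jafar, and C.~Wang, ``On the degrees of freedom of finite
state compound wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~57,
pp. 3286--3308, 2011.

\bibitem{NGJV12}
B.~Nazer, M.~Gastpar, S.~A. Jafar, and S.~Vishwanath, ``Ergodic interference
alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, pp. 6355--6371, 2012.

\end{thebibliography}

\section*{Appendix: many groups on one channel}

In this appendix, all groups $S\subseteq V$ with $|S|\ge2$ distill
independent GHZ states or keys at the same time, at rates $R_S$, from a
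single QBC without an energy constraint. The converse argument of
Section~\ref{sec:main} shows that the groups divided by a cut have total
rate at most the value of that cut. In particular,
\begin{equation}
\label{eq:local}
\sum_{S\ni v}R_S\le f(v)\qquad\text{for every receiver }v .
\end{equation}

\begin{theorem}
If $(R_S)_S$ satisfies \eqref{eq:local} and $\sum_SR_S\le1$, then the GHZ
rates $R_S/57$ are simultaneously achievable. Any tuple that satisfies all
cut bounds is achievable after division by
$57\max\{1,2\log_2(1/\eta_E)\}$.
\end{theorem}

\begin{pf}
A uniformly random cut divides each group with probability at least $1/2$,
and every cut has value at most $\log_2(1/\eta_E)$. The cut bounds thus
imply $\sum_SR_S\le2\log_2(1/\eta_E)$, so the second claim follows from the
first. To prove the first, we turn the QBC into an erasure channel and use
interference alignment, in the spirit of \cite{GJW11,NGJV12}.

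The sender draws a Poisson number $k$ of mean $1/\eta_E$ and prepares
$(|0\rangle|k,0\rangle+|1\rangle|0,k\rangle)/\sqrt2$. She keeps the qubit
and transmits both modes. Each receiver measures and announces only the
total photon number of its two modes. These totals, and that of the
environment, are independent Poisson variables with means
$p_v=\eta_v/\eta_E$ and $1$. With probability $1/e$ the announced totals
add up to $k$, and the environment is in the vacuum. The sender then shares
a qubit GHZ state with the receivers whose total is positive. We obtain
$1/(2e)$ such states per channel use, and each includes $v$ independently
with probability $q_v=1-e^{-p_v}$.

We have $\min\{1,f(v)\}\le\frac{e}{e-1}q_v$. This is clear for $p_v\ge1$.
On $[0,1]$, the function $\frac{e}{e-1}(1-e^{-p})-\log_2(1+p)$ vanishes at
both ends and first increases and then decreases. With
$\kappa_S=4eR_S/57$, it follows that
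\begin{equation}
\label{eq:load}
\sum_{S\ni v}\frac{\kappa_S}{q_v}+\sum_{S\not\ni v}\kappa_S
\le\frac{4e}{57}\Big(\frac{e}{e-1}+1\Big)<\frac12 .
\end{equation}
Round each $\kappa_S$ up and each $q_v$ down to a rational number, keeping
the left-hand side below $1/2$. Lowering $q_v$ is possible because a
receiver can leave a GHZ state by a Fourier measurement.

For each receiver take a finite set $\Omega_v$ in which a fraction $q_v$ of
the elements are marked. Let $\Omega=\prod_v\Omega_v$, and let $\Omega_S$
and $\Omega_{\overline S}$ be the products over the receivers inside and
outside $S$. Choose the sizes so that every $\kappa_S|\Omega_S|/2$ is an
integer. To each $\omega\in\Omega$ assign $b$ GHZ states whose receivers
are exactly those with $\omega_v$ marked. By the law of large numbers, this
wastes a vanishing fraction of the states as $b\to\infty$.

A GHZ state lets the sender copy a qubit, in the computational basis, to
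its other holders by LOCC. With $\mathbb F=\mathrm{GF}(2^b)$, she can
therefore implement $|x\rangle\mapsto|x\rangle\bigotimes_v|\pi_vx\rangle$
for $x\in\mathbb F^\Omega$. Here $\pi_v$ keeps the coordinates with
$\omega_v$ marked. We keep $\Omega$ fixed, so random vectors attain all of
the finitely many generic ranks below with probability tending to one.

Let $G_S\subseteq\mathbb F^{\Omega_S}$ be spanned by $\kappa_S|\Omega_S|$
generic vectors, chosen independently for each group, and put
$H_S=G_S\otimes\mathbb F^{\Omega_{\overline S}}$. The space $\pi_vH_S$
takes up at most a fraction $\kappa_S/q_v$ of the dimension of
$\pi_v\mathbb F^\Omega$. If $v\notin S$, then $\pi_v$ acts only on the
second tensor factor, and the fraction is at most $\kappa_S$. Fix a group
$S$ and a receiver $v\in S$. By \eqref{eq:load}, the interference
$I=\sum_{S'\ne S}\pi_vH_{S'}$ takes up at most half of that dimension.

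Write $\pi_v\mathbb F^\Omega=\mathbb F^M\otimes\mathbb F^{\Omega_{\overline S}}$
with $M=q_v|\Omega_S|$. For generic $c_i\in\mathbb F^M$, let $\nu(j)$ be
the dimension of
$\mathrm{span}(c_1,\dots,c_j)\otimes\mathbb F^{\Omega_{\overline S}}$
modulo $I$. Rank is submodular and the $c_i$ are interchangeable, so $\nu$
is concave. Also $\nu(0)=0$ and $\nu(M)\ge M|\Omega_{\overline S}|/2$.
Taking $j=\kappa_S|\Omega_S|\le M$, we find that $\pi_vH_S$ has dimension
at least $\kappa_S|\Omega|/2$ modulo $I$. A generic subspace
$H'_S\subseteq H_S$ of dimension $\kappa_S|\Omega|/2$ is therefore mapped
injectively modulo the interference at every receiver in $S$.

The sender prepares a uniform superposition of $x_S\in H'_S$ for each group
and applies the copying map to $x=\sum_Sx_S$. Each receiver coherently
computes $x_S$ for the groups to which it belongs. The registers holding
$x$ and $\pi_vx$ are measured in the Fourier basis, and the sender, who
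holds every $x_S$, removes the resulting phase. She then leaves the GHZ
states of the groups that do not include her. Group $S$ has gained
$b\kappa_S|\Omega|/2$ qubit GHZ states from $b|\Omega|$ initial ones. Its
rate per channel use is $\kappa_S/(4e)\ge R_S/57$.
\end{pf}

\end{document}
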